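\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}

\title{On a Direct Proof of the Approximation Capability of\\ ReLU Networks with a Softmax Output Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a direct proof of the theorem of Asadi and Jiang that a neural network with one hidden ReLU layer and a softmax output layer can approximate any measurable class labelling of the unit cube in $L^1$. We write the network down in closed form and verify it by one chain of inequalities. No density theorem is used, either for networks or for polynomials or continuous functions. The only fact taken from measure theory is that a measurable set contains a compact set of nearly the same measure. We also give an independent short proof of their companion theorem that ReLU networks are dense in $L^1$.
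\end{abstract}

\section{Introduction}
\label{Intro}

A neural network for pattern classification usually computes one score per class from a layer of \textit{rectified linear units} (ReLU), and turns the scores into probabilities with a \textit{softmax} layer. Asadi and Jiang \cite{AJ20} showed that one hidden layer is enough for such a network to approximate arbitrary measurable class labels. They first deduce from Cybenko's theorem \cite{Cybenko89} that ReLU networks are dense in $L^1$. They then approximate a vector of ideal scores and carry the error through the softmax layer. Most of the difficulty thus lies in Cybenko's theorem, whose proof combines the Hahn--Banach theorem, the Riesz representation theorem and the uniqueness of Fourier transforms.

However, a classifier does not need to approximate any prescribed scores. It is enough that the correct class has the largest score, however large the others may be. A nearest-neighbor rule picks the correct class by comparing affine functions of the input, and ReLU units with geometrically growing weights let the largest of these functions outweigh all those of a competing class.

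In this paper, we use this observation to remove the density theorem from the argument. Our contributions are: i) a proof of the main theorem of \cite{AJ20}, the softmax theorem, by one explicit network (Lemma \ref{lemma-margin} and Theorem \ref{theorem-softmax}); ii) a short proof of the ReLU density theorem of \cite{AJ20} from the exponential series (Theorem \ref{theorem-relu}). Both theorems are proved in their original generality, and neither proof depends on the other.

\section{Related Works}
\label{works}

The usual way to prove that a network can classify is to prove first that it can approximate. \textit{G. Cybenko} \cite[Theorem 3]{Cybenko89} treated measurable decision regions by combining Lusin's theorem with his density theorem. The simplest earlier route to Theorem \ref{theorem-softmax} that we know replaces his duality argument by the Stone--Weierstrass theorem, following \textit{K. Hornik, M. Stinchcombe and H. White} \cite{HSW89} (see also \cite{Pinkus99}). Before the softmax estimate, it makes three successive approximations: of the labels by continuous functions, of these by sums of exponentials or cosines of affine functions, and of those by ReLU sums. Our proof of Theorem \ref{theorem-softmax} keeps only the regularity of Lebesgue measure, which underlies the first approximation, and drops the other two. The elementary arguments of \textit{C. Monico} \cite{Monico24} and \textit{C. Sung} \cite{Sung26} also avoid the classical machinery, but they use two hidden layers to separate compact sets, so they do not give a theorem about one hidden layer.

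The statement of Lemma \ref{lemma-margin} is known; our contribution is its proof. It follows from uniform density, and separation by one layer of random ReLU units is studied in \cite{GMS22}. It can fail for unbounded sets at positive distance \cite{LY26}. The closest construction that we know is in circuit complexity. \textit{M. DiCicco, V. Podolskii and D. Reichman} \cite{DPR24}, building on \cite{HLT22,HP15}, simulate a nearest-neighbor rule with Boolean inputs and Boolean anchors by a threshold circuit of depth two. Our network may be viewed as a counterpart for real inputs and ReLU units. Both of its ingredients are standard: squared distances are affine up to a common term, and geometric weights make a sum behave like a maximum. Scoring a class by a sum over its prototypes also appears in the probabilistic neural networks of \textit{D. Specht} \cite{Specht90}.

In our proof of Theorem \ref{theorem-relu}, the passage from ReLU units to exponentials is the usual one. In place of the Stone--Weierstrass theorem, we use a multivariate form of the double exponential $\exp(-e^{kt})$, which is the device of \textit{E. Phragm\'en} \cite{Phragmen04} for proving uniqueness of Laplace transforms.

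\section{Notations}
\label{Notations}

Let $I_d=[0,1]^d$. We write $|\bx|$ for the Euclidean norm, $\mu$ for Lebesgue measure, and $\Vert u\Vert_1=\int_{I_d}|u|\,d\mu$. A \textit{ReLU sum} is a function on $I_d$ of the form
$$
\sum_{j=1}^{n}\alpha_j\ReLU(\bw_j^\intercal\bx+b_j),
\qquad \ReLU(t)=\max(t,0),
$$
with $\bw_j\in\mathbb{R}^d$ and $\alpha_j,b_j\in\mathbb{R}$. The ReLU sums form a vector space, which contains the constant $1=\ReLU(1)$.

A \textit{ReLU network} with $m$ outputs is a vector $g=[g_1\,\cdots\,g_m]$ of ReLU sums. This is the single-hidden-layer model of \cite{AJ20}: we put all the units in one layer, and each output gives weight zero to the units it does not use. The softmax layer produces
$$
\softmax\big(g(\bx)\big)_i=\frac{e^{g_i(\bx)}}{e^{g_1(\bx)}+\cdots+e^{g_m(\bx)}}
\qquad (i=1,\dots,m).
$$

\section{Main Results}
\label{Results}

We begin with networks that have no softmax layer. A reader interested only in the main theorem may go directly to Lemma \ref{lemma-margin}.

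\begin{theorem}[Density of ReLU Sums {\cite[Theorem 1]{AJ20}}]\label{theorem-relu}
For every $f\in L^1(I_d)$ and every $\epsilon>0$, there is a ReLU sum $g$ with $\Vert g-f\Vert_1<\epsilon$.
\end{theorem}

\noindent\textbf{Proof:}

Let $V$ be the closure of the ReLU sums in $L^1(I_d)$. On a compact interval, $e^t$ is a uniform limit of its piecewise linear interpolants, each of which is a constant plus a linear combination of translates of $\ReLU$. Hence $e^{\ell}\in V$ for every affine function $\ell$.

Given a box $B=\prod_{r=1}^d[p_r,q_r]\subset I_d$ and an integer $k\ge1$, put
$$
u_k(\bx)=\sum_{r=1}^{d}\Big(e^{k(p_r-x_r)}+e^{k(x_r-q_r)}\Big).
$$
Every power of $u_k$ is a finite sum of exponentials of affine functions, and so lies in $V$. The series $e^{-u_k}=\sum_{s\ge0}(-u_k)^s/s!$ converges uniformly on $I_d$, so $e^{-u_k}\in V$.

As $k\to\infty$, we have $u_k\to0$ in the interior of $B$ and $u_k\to\infty$ outside $B$. Since $0\le e^{-u_k}\le1$, dominated convergence gives $e^{-u_k}\to\mathbf{1}_B$ in $L^1(I_d)$. Thus $V$ contains all step functions, that is, all linear combinations of the functions $\mathbf{1}_B$. These are dense in $L^1(I_d)$.
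\hfill$\blacksquare$

\medskip

For a target with $m$ components, applying this to each component with tolerance $\epsilon/m$ gives \cite[Corollary 1]{AJ20}.

Next, we turn to classification, for which Theorem \ref{theorem-relu} will not be used. We construct a network that gives the highest score to the correct class.

\begin{lemma}\label{lemma-margin}
Let $K_1,\dots,K_m$ be pairwise disjoint compact subsets of $I_d$. There is a ReLU network $h=[h_1\,\cdots\,h_m]$ such that $h_c(\bx)\ge 1+h_i(\bx)$ whenever $\bx\in K_c$ and $i\ne c$.
\end{lemma}

\noindent\textbf{Proof:}

By compactness, we can choose $\delta>0$ such that points of different sets are at least $2\delta$ apart, and finite sets $A_i\subset K_i$ such that every point of $K_i$ is within $\delta$ of a point of $A_i$. Let $N\ge1$ bound the sizes of the $A_i$, and define
\begin{equation}\label{eq-network}
h_i(\bx)=\sum_{\ba\in A_i}\varphi\Big(2+\frac{|\bx|^2-|\bx-\ba|^2}{\delta^2}\Big),
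\qquad\mbox{where}\quad
\varphi(t)=\sum_{k\ge0}N^k\ReLU(t-k).
\end{equation}
Since $|\bx|^2-|\bx-\ba|^2=2\ba^\intercal\bx-|\ba|^2$, each argument of $\varphi$ is affine in $\bx$. It is therefore bounded on $I_d$, so only finitely many $k$ contribute, and $h_i$ is a ReLU sum. The function $\varphi$ is nonnegative and nondecreasing, and splitting off the term $k=0$ gives
\begin{equation}\label{eq-shift}
\varphi(t+1)=\ReLU(t+1)+N\varphi(t).
\end{equation}

Now let $\bx\in K_c$ and $i\neq c$, and put $t=|\bx|^2/\delta^2\ge0$. The argument of $\varphi$ in eq.(\ref{eq-network}) equals $t+2-|\bx-\ba|^2/\delta^2$. This is at least $t+1$ for some $\ba\in A_c$, and less than $t$ for every $\ba\in A_i$. Hence
$$
h_c(\bx)\;\ge\;\varphi(t+1)\;\ge\;1+N\varphi(t)\;\ge\;1+h_i(\bx),
$$
as required.
\hfill$\blacksquare$

\begin{definition}[Indicator Function]
A function $f=[f_1\,\cdots\,f_m]$ on $I_d$ is called an indicator function if, at every point, one of its components equals $1$ and all the others equal $0$.
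\end{definition}

In other words, the classes $\{f_i=1\}$ form a partition of $I_d$.

\begin{theorem}[Softmax Approximation of Class Labels {\cite[Theorem 2]{AJ20}}]\label{theorem-softmax}
Let $f=[f_1\,\cdots\,f_m]$ be an indicator function with every $f_i\in L^1(I_d)$. For every $\epsilon>0$, there is a ReLU network $g$ such that
$$
\Vert\softmax(g)_i-f_i\Vert_1<\epsilon\qquad(i=1,\dots,m).
$$
\end{theorem}

\noindent\textbf{Proof:}

The classes are measurable, so by inner regularity of Lebesgue measure there are compact sets $K_i\subset\{f_i=1\}$ whose union $K$ satisfies $\mu(I_d\setminus K)<\epsilon/2$. Take $h$ from Lemma \ref{lemma-margin} and put $g=\lambda h$, where $\lambda>0$ is so large that $me^{-\lambda}\le\epsilon/2$. For $\bx\in K_c$ and $i\ne c$,
$$
\softmax\big(g(\bx)\big)_i\le e^{g_i(\bx)-g_c(\bx)}\le e^{-\lambda}.
$$
The outputs sum to $1$, so the $c$-th output is at least $1-me^{-\lambda}$. Thus the error in every output is at most $me^{-\lambda}$ on $K$, and it is at most $1$ elsewhere. For each $i$, we conclude that
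$$
\Vert\softmax(g)_i-f_i\Vert_1\le me^{-\lambda}+\mu(I_d\setminus K)<\epsilon,
$$
which proves the theorem.
\hfill$\blacksquare$

\section{Conclusions}
\label{Conclusions}

In this work, we have proved the softmax theorem of Asadi and Jiang without passing through universal approximation. The work previously done by a density theorem is done by the identity in eq.(\ref{eq-shift}), which is a shift of the index in a sum. Separately, we have derived their ReLU density theorem from the exponential series and dominated convergence.

The explicit form also shows the size of the network. Each point of each $A_i$ contributes at most $3+d/\delta^2$ hidden units, although the output weights $\lambda N^k$ are far too large for practical use. Finally, the proof of Theorem \ref{theorem-softmax} uses only that $\mu$ is an inner regular probability measure. It therefore applies unchanged to Borel class labels under any Borel probability distribution of inputs on $I_d$.

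\begin{thebibliography}{99}

\bibitem{AJ20}
B.~Asadi and H.~Jiang.
On approximation capabilities of ReLU activation and softmax output layer in neural networks.
arXiv:2002.04060, 2020.

\bibitem{Cybenko89}
G.~Cybenko.
Approximation by superpositions of a sigmoidal function.
\textit{Mathematics of Control, Signals, and Systems}, 2:303--314, 1989.

\bibitem{HSW89}
K.~Hornik, M.~Stinchcombe, and H.~White.
Multilayer feedforward networks are universal approximators.
\textit{Neural Networks}, 2(5):359--366, 1989.

\bibitem{Pinkus99}
A.~Pinkus.
Approximation theory of the MLP model in neural networks.
\textit{Acta Numerica}, 8:143--195, 1999.

\bibitem{Monico24}
C.~Monico.
An elementary proof of a universal approximation theorem.
arXiv:2406.10002, 2024.

\bibitem{Sung26}
C.~Sung.
Geometric separation and constructive universal approximation with two hidden layers.
arXiv:2602.12482, 2026.

\bibitem{GMS22}
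P.~Ghosal, S.~Mahankali, and Y.~Sun.
Randomly initialized one-layer neural networks make data linearly separable.
arXiv preprint, 2022.

\bibitem{LY26}
Y.~Liu and J.~Yang.
Two-layer random ReLU networks can separate disjoint classes.
arXiv:2611.04211, 2026.

\bibitem{DPR24}
M.~DiCicco, V.~Podolskii, and D.~Reichman.
Nearest neighbor complexity and Boolean circuits.
arXiv:2402.06740, 2024.

\bibitem{HLT22}
P.~Hajnal, Z.~Liu, and G.~Tur\'an.
Nearest neighbor representations of Boolean functions.
\textit{Information and Computation}, 2022. arXiv:2004.01741.

\bibitem{HP15}
K.~A. Hansen and V.~V. Podolskii.
Polynomial threshold functions and Boolean threshold circuits.
\textit{Information and Computation}, 240:56--73, 2015.

\bibitem{Specht90}
D.~F. Specht.
Probabilistic neural networks.
\textit{Neural Networks}, 3(1):109--118, 1990.

\bibitem{Phragmen04}
E.~Phragm\'en.
Sur une extension d'un th\'eor\`eme classique de la th\'eorie des fonctions.
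\textit{Acta Mathematica}, 28:351--368, 1904.

\end{thebibliography}

\end{document}
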